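# Sign-constrained estimation of positive definite $M$-matrices as a self-tuned graphical lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Gaussian maximum likelihood estimator of a $p\times p$ precision matrix from $n$ observations, constrained only to be an $M$-matrix. This estimator is known to behave as if it were regularized. We determine the regularizer. Let $p$ grow like a power of $n$ exceeding $1/2$, and let the model have bounded degree and summable correlations. Then the estimator agrees in every entry, up to $o(n^{-1/2})$, with a sign-constrained graphical lasso that puts the penalty $\tau u_ju_k$ on entry $(j,k)$ and lowers the $j$-th sample variance by $\tau u_j^2$. Here $\tau=\{\log(p^2/n)/n\}^{1/2}$, and $u$ is the equilibrium potential of the population model. The true precision matrix need not be an $M$-matrix. As consequences, we obtain the exact bias of the estimator, its exact loss, and the loadings of a spurious common factor that it adds to the covariance.

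## 1. Introduction

The precision matrix of a Gaussian random vector encodes its conditional independence graph. When the number of variables $p$ is large relative to the sample size $n$, it is usually estimated with an explicit sparsity penalty. The best known method is the graphical lasso [1, 6, 21], for which elementwise error bounds of order $\sqrt{\log(p)/n}$ are given in [13]; see [3] for a related approach.

Slawski and Hein [15] proposed to drop the penalty and to maximize the likelihood over
$$\mathcal M^p=\{\Omega=\Omega^\top\succ0:\ \omega_{jk}\le0\text{ for }j\ne k\},$$
the precision matrices of attractive, or totally positive, Gaussian distributions [7]. They proved that the maximizer exists for $n\ge2$, and found in experiments that it competes with penalized methods after hard thresholding. They attributed this to an implicit regularization and conjectured elementwise rates comparable to those of $\ell_1$-methods, treating the case of a single edge. One of their arguments for thresholding was that it avoids the bias of a penalty.

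Lauritzen, Uhler and Zwiernik [10] gave another existence proof and a combinatorial bound on the fitted graph. The work closest to ours is that of Soloff, Guntuboyina and Jordan [16]. They showed that the estimator attains the minimax rate in symmetrized Stein loss, and that for independent variables the top eigenvalue of the fitted covariance is at least of order $p/\sqrt n$. Graph recovery has been established for other procedures, based on sign tests [19], greedy regression [9] and explicit penalties [20]. In [5], the fitted graph is thinned by spectral sparsification. None of these works identifies the implicit regularizer.

For non-negative least squares, an implicit $\ell_1$-penalty was exhibited in [14]; see also [11]. It requires the design to contain a common factor, in the sense that the quadratic form of the Gram matrix is bounded away from zero on the simplex. For the models studied here, that minimum is of order $1/p$.

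In the present paper, we show that the likelihood creates such a factor by itself once $p$ exceeds $\sqrt n$, and that the factor acts as a weighted $\ell_1$-penalty. We compute the level and the weights of this penalty, uniformly over all entries and with an error smaller than the sampling noise. The result supports the view of [15] that no explicit penalty is needed: the corresponding lasso path is flat up to the implicit level. It also shows that the unpenalized estimator carries the full bias of that lasso.

**Outline.** Section 2 states the two main theorems. Section 3 draws consequences for estimation and thresholding and works out examples. Section 4 is a summary. All proofs are in the appendix.

**Notation.** Entries of a matrix are denoted by the corresponding lowercase letter, and $\Sigma$ with any decoration is the inverse of $\Omega$ with the same decoration. We write $|A|_\infty$ for the largest absolute entry, $\|A\|_\infty$ for the largest absolute row sum, and $\|A\|$ for the spectral norm. The relations $\le,\ge$ and the positive and negative parts $A_+,A_-\ge0$ are entrywise, while $\preceq$ is the semidefinite order. The vector of ones is $\mathbf 1$, and $\mathbf 1_B$ is the indicator of a set $B$. Scalars and $O(\cdot)$ terms added to vectors act uniformly on all components. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

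## 2. Sign-constrained log-determinant divergence minimization and its implicit penalty

### 2.1. Problem formulation

Let $x_1,\dots,x_n$ be i.i.d. $N(0,\Sigma_*)$ with $\Sigma_*\succ0$, and let $S=n^{-1}\sum_ix_ix_i^\top$. For symmetric $A$, put
$$\mathsf M(A)=\operatorname*{argmin}_{\Omega\in\mathcal M^p}\ -\log\det\Omega+\operatorname{tr}(\Omega A).$$
By the KKT conditions [15], a matrix $\Omega\in\mathcal M^p$ equals $\mathsf M(A)$ if and only if
$$\Omega^{-1}\ge A,\quad\text{with equality at every }(j,k)\text{ such that }\omega_{jk}\neq0.\tag{1}$$
The estimator is $\widehat\Omega=\mathsf M(S)$. Its target is $\Omega_\bullet=\mathsf M(\Sigma_*)$, which equals $\Omega_*$ if the model is correctly specified. Both are equivariant under rescaling of the variables, so we take $\sigma^*_{jj}=1$. Let $d$ be the maximum degree of the graph of $\Omega_\bullet$. For a constant $K>1$, we assume:

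- **(A1)** $n^{1/2+1/K}\le p\le n^K$.
- **(A2)** $\|\Sigma_*\|_\infty\le K$, $\ \|\Sigma_\bullet\|_\infty\le K$ and $\max_j\omega^\bullet_{jj}\le K$.
- **(A3)** $d\le n^{1/2-1/K}$.

The row sum condition also appears in [13]. We need neither an irrepresentability condition nor a lower bound on the edge weights. Define
$$t=\sqrt{\log(p^2/n)},\qquad\tau=\frac t{\sqrt n},\qquad\varepsilon=\frac{\log t}{t^2}.$$
Under (A1) we have $t^2\asymp\log p\asymp\log n$. Hence $\tau\gg n^{-1/2}$, whereas
$$\varepsilon\tau\asymp\frac{\log\log n}{\sqrt{n\log n}}=o(n^{-1/2}).$$

The weights of the penalty come from a quadratic program:
$$\mu=\operatorname*{argmax}_{\nu\ge0}\ 2\,\mathbf 1^\top\nu-\nu^\top\Sigma_\bullet\nu,\qquad u=\Sigma_\bullet\mu,\qquad\kappa=\mathbf 1^\top\mu.$$
In the language of potential theory [4], these are the equilibrium measure, the equilibrium potential and the capacity of the kernel $\Sigma_\bullet$. They are characterized by
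$$\mu\ge0,\qquad u=\Sigma_\bullet\mu\ge\mathbf 1,\qquad u_j=1\ \text{ whenever }\mu_j>0.\tag{2}$$
If $\Omega_\bullet$ is diagonally dominant, then $u=\mathbf 1$ and $\mu=\Omega_\bullet\mathbf 1$. The number $1/\kappa$ is the minimum of $\nu^\top\Sigma_\bullet\nu$ over the simplex, which is the self-regularization constant of [14].

For symmetric $A$, and $\Omega$ with non-positive off-diagonal entries, let
$$\operatorname{pen}_A(\Omega)=\sum_{j\ne k}a_{jk}|\omega_{jk}|-\sum_ja_{jj}\omega_{jj}=-\operatorname{tr}(A\Omega).$$
We compare $\widehat\Omega$ with the family
$$\widehat\Omega_\theta=\operatorname*{argmin}_{\Omega\in\mathcal M^p}\ -\log\det\Omega+\operatorname{tr}(\Omega S)+\operatorname{pen}_{\theta\tau uu^\top}(\Omega),\qquad\theta\ge0.\tag{3}$$
This is the sign-constrained graphical lasso with weights $\theta\tau u_ju_k$, applied after lowering $s_{jj}$ by $\theta\tau u_j^2$. Note that $\widehat\Omega_0=\widehat\Omega$. From now on, $C$ and $c$ denote positive constants that depend only on $K$ and $\theta$ and may change from line to line.

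### 2.2. Optimality conditions and the implicit penalty

Up to a constant, the second-order expansion of the unpenalized objective at $\Omega_\bullet$ is
$$L(\Omega)=\operatorname{tr}\{(\Omega-\Omega_\bullet)(S-\Sigma_\bullet)\}+\tfrac12\operatorname{tr}\{[(\Omega-\Omega_\bullet)\Sigma_\bullet]^2\}.$$
Let $\widetilde\Omega[A]$ minimize $L+\operatorname{pen}_A$ over all symmetric matrices with non-positive off-diagonal entries. This is a sign-constrained lasso with quadratic loss, in which positive definiteness plays no role. Comparing gradients gives the exact identity
$$\widehat\Omega_\theta=\widetilde\Omega[\theta\tau uu^\top+\Lambda_\theta],\qquad\Lambda_\theta=\widehat\Sigma_\theta-\Sigma_\bullet+\Sigma_\bullet(\widehat\Omega_\theta-\Omega_\bullet)\Sigma_\bullet.\tag{4}$$
Thus $\Lambda_\theta$ is the penalty that the log-determinant adds to the explicit one. The same matrix appears in [13] as a remainder, which is shown to be negligible when the explicit penalty is large. Without an explicit penalty, it is a leading term.

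**Theorem 1.** *Assume (A1)–(A3) and fix $\theta\ge0$. With high probability, $\widehat\Omega_\theta$ exists and*
$$\big|\Lambda_\theta-(1-\theta)_+\,\tau uu^\top\big|_\infty\le C\varepsilon\tau.$$
*In particular, the implicit penalty of $\widehat\Omega$ equals $\tau u_ju_k+o(n^{-1/2})$, simultaneously for all $j,k$.*

The following heuristic explains $\tau$ and $u$. Take $\Sigma_*=I$. Minimizing $L$ alone gives $\omega_{jk}=-(s_{jk})_+$, with off-diagonal row sums of order $p/\sqrt n$. This is incompatible with positive definiteness when $p\gg\sqrt n$. The likelihood responds by adding a common factor of variance $\tau$, so that only the excesses $(s_{jk}-\tau)_+$ are fitted by edges. Requiring these to sum to one in each row gives $\tau$ to first order. The effect resembles condensation in the spherical model [2].

In a general model, spurious edges of total weight $\mu_j$ at vertex $j$ produce loadings $\sqrt\tau\,\Sigma_\bullet\mu$. No loading can be below $\sqrt\tau$, and spurious weight collects only where the loading is minimal. These are the conditions (2).

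### 2.3. Equivalence with the graphical lasso

The next theorem passes from the penalties to the estimates.

**Theorem 2.** *Assume (A1), (A2) and $d\le K$, and fix $\theta\ge0$. With high probability,*
$$\big|\widehat\Omega_\theta-\widetilde\Omega[\max(\theta,1)\,\tau uu^\top]\big|_\infty\le C\varepsilon\tau.$$
*Moreover, with high probability,*
$$|\widehat\Omega-\widehat\Omega_\theta|_\infty\le C\,\frac{\log\log n}{\sqrt{n\log n}}\quad\text{if }\theta\le1,\qquad\quad|\widehat\Omega-\widehat\Omega_\theta|_\infty\ge c\tau\quad\text{if }\theta>1.$$

So the unpenalized estimator is the graphical lasso $\widehat\Omega_1$ up to $o(n^{-1/2})$, and $\tau$ is exactly the level at which the path (3) starts to move. Every limit theorem at scale $n^{-1/2}$ for entries of one estimator holds for the other.

The exponent $1/2$ in (A1) cannot be lowered. If $p\le n^{1/2-1/K}$ and (A2) holds, then $|\Lambda_0|_\infty=o(n^{-1/2})$ w.h.p. (Appendix C). Implicit regularization therefore sets in at $p\approx\sqrt n$, long before $S$ becomes singular.

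## 3. Consequences for estimation and sparsification

### 3.1. A spurious common factor

**Corollary 1.** *Under (A1)–(A3), the following hold with high probability.*

1. *For every $j$, $\ \sum_k|\widehat\omega_{jk}-\omega^\bullet_{jk}|=\mu_j+O(\varepsilon)$.*
2. *$\|\widehat\Sigma-\tau uu^\top\|\le C\varepsilon\tau p$. Hence $\lambda_{\max}(\widehat\Sigma)=(1+O(\varepsilon))\,\tau\|u\|_2^2$, and the leading eigenvector is asymptotically parallel to $u$.*
3. *$\operatorname{tr}(\widehat\Omega\Sigma_\bullet)+\operatorname{tr}(\Omega_\bullet\widehat\Sigma)-2p=(1+O(\varepsilon))\,\tau\kappa$.*

Parts 2 and 3 turn the bounds of [16] into exact asymptotics for each model in our class. By part 1, many small entries add up to an error of order one in a row. The equivalence in Theorem 2 is therefore a statement about entries and not about spectra.

### 3.2. Hard thresholding

**Corollary 2.** *Under the assumptions of Theorem 2, there is a constant $C_0$ such that w.h.p.*
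$$c\tau\le|\widehat\Omega-\Omega_\bullet|_\infty\le C_0\tau.$$
*Thus hard thresholding at $C_0\tau$ recovers the graph of $\Omega_\bullet$ if its non-zero entries exceed $2C_0\tau$ in absolute value. Along any sequence of pairs with $|\omega^\bullet_{jk}|>C_0\tau$,*
$$\sqrt{\frac n{1+(\sigma^*_{jk})^2}}\,\Big\{[\Sigma_\bullet(\widehat\Omega-\Omega_\bullet)\Sigma_\bullet]_{jk}-\tau u_ju_k\Big\}\Rightarrow N(0,1).$$

The upper bound is the rate conjectured in [15]. The limit law shows that the bias exceeds the standard error by a factor of order $\sqrt{\log n}$. We illustrate this with models of the types considered in [15].

*(1) Independent variables.* If $\Sigma_*=I$, then $u=\mathbf 1$ and the estimator is soft thresholding. Uniformly in $j\ne k$,
$$\widehat\omega_{jk}=-(s_{jk}-\tau)_++o_P(n^{-1/2}),\qquad\widehat\omega_{jj}=2-s_{jj}+\tau+o_P(n^{-1/2}).$$

*(2) A single edge.* Let $\sigma^*_{12}=\rho\in(0,1)$ be fixed and let all other correlations vanish, as in Proposition 2 of [15]. Then
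$$\sqrt n\Big(\widehat\omega_{12}-\omega^*_{12}-\frac\tau{(1+\rho)^2}\Big)\Rightarrow N\Big(0,\frac{1+\rho^2}{(1-\rho^2)^2}\Big).$$
The shrinkage is caused entirely by the $p-2$ irrelevant variables.

*(3) AR(1)-structure.* Let $\sigma^*_{jk}=\rho^{|j-k|}$. For $0<\rho<1$ we have $u=\mathbf 1$ and $\kappa/p\to(1-\rho)/(1+\rho)$. For $-1<\rho<0$ the model is mis-specified, and $\Sigma_\bullet$ consists of two interleaved chains with parameter $\rho^2$ [15]. All our results still apply, with $u=\mathbf 1$ and $\kappa/p\to(1-\rho^2)/(1+\rho^2)$.

*(4) Star structure.* Fix $d\ge3$, and let a hub have correlation $d^{-1/2}$ with each of $d$ conditionally independent leaves. The eigenvalues of this block lie in $[1/5,3]$ for every $d$. We have $u=1$ at the leaves and $u=\sqrt d/(2-1/d)$ at the hub, so hubs are penalized more heavily.

Now take two such stars, join their hubs $a,b$ by the precision entry $-d\tau/4$, rescale to unit variances, and add independent variables. Then $\widehat\omega_{ab}=o_P(\tau)$. The estimator thus erases an edge whose weight is of order $d$ times the noise level $\tau$. This is in line with the weaker performance on stars reported in [15].

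**Thresholding and penalization.** By Theorem 2, thresholding $\widehat\Omega$ and thresholding $\widehat\Omega_1$ select the same edges, apart from entries within $o(n^{-1/2})$ of the threshold. Omitting the penalty saves a tuning parameter, but it does not protect small entries from shrinkage.

## 4. Summary

We have identified the regularization hidden in the $M$-matrix constraint. It is a weighted $\ell_1$-penalty with a matching shift of the diagonal. Its level is $\{\log(p^2/n)/n\}^{1/2}$, and its weights are given by the equilibrium potential of the target, whether or not the model is correctly specified. The central argument, Proposition B.1, is deterministic. Our results do not cover superpolynomial $p$, the transition window $p=n^{1/2+o(1)}$, or models that already contain a strong common factor.

## Appendix A. Preliminaries

Throughout the appendix, $\Sigma=\Sigma_\bullet$ and $\Omega=\Omega_\bullet$. We put
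$$T=\{(j,k):\omega_{jk}\ne0\},\qquad J=\{j:\mu_j>0\},\qquad\pi=\mu/\kappa.$$
The set $T$ contains the diagonal.

Matrices $\Omega'\in\mathcal M^p$ have non-negative inverses, and their principal submatrices are again $M$-matrices. They also satisfy
$$\sum_{j\ne k}|\omega'_{jk}|\le\operatorname{tr}\Omega',\qquad\|\Omega'\|\le2\max_j\omega'_{jj}.\tag{A.1}$$
The first inequality says $\mathbf 1^\top\Omega'\mathbf 1\ge0$, as noted in [16]. The second follows from $x^\top\Omega'x+|x|^\top\Omega'|x|\le2\sum_j\omega'_{jj}x_j^2$.

Let $\zeta=\Sigma\mathbf 1$, so that $1\le\zeta\le K$ and $\Omega\zeta=\mathbf 1$. Then $\sum_{k\ne j}|\omega_{jk}|\le\omega_{jj}\zeta_j\le K^2$, whence $\|\Omega\|\le\|\Omega\|_\infty\le C$.

Since $\Sigma\ge I$ entrywise, (2) gives $\mu\le1$. The optimal value of the program defining $\mu$ is $\kappa$, and the value at $\mathbf 1/K$ is at least $p/K$. Therefore
$$1\le u\le K,\qquad p/K\le\kappa=\mu^\top\Sigma\mu=u^\top\Omega u\le p,\qquad\pi\le K/p.$$
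The Cauchy–Schwarz inequality gives $\mu\mu^\top\preceq\kappa\Omega$.

The first lemma is the classical domination principle; see [4].

**Lemma A.1.** *Let $\Omega'\in\mathcal M^p$ and $\nu,\nu'\ge0$. If $\Sigma'\nu\le\Sigma'\nu'$ holds on the support of $\nu$, then it holds everywhere.*

*Proof.* Let $f=\Sigma'(\nu'-\nu)$ and $A=\{j:f_j<0\}$. Then $\nu_A=0$, so $\Omega'_{AA}f_A=\nu'_A-\Omega'_{AA^c}f_{A^c}\ge0$. Hence $f_A\ge0$, and $A$ is empty. ∎

The second lemma rests on a discrete form of Kato's inequality [8].

**Lemma A.2.** *Let $G\succeq0$ and $y_j=\sqrt{g_{jj}}$. Then*
$$y_j(\Omega y)_j\le(\Omega G)_{jj},\qquad|G|_\infty\le K^2\max_j(\Omega G)_{jj}.\tag{A.2}$$
*Moreover, every $p\times p$ matrix $V$, symmetric or not, satisfies*
$$\max_j\sum_kv_{jk}^2\le C\max_j\sum_kv_{jk}(\Sigma V\Sigma)_{jk}.\tag{A.3}$$

*Proof.* The first inequality follows from $g_{jk}\le y_jy_k$ and the signs of $\Omega$. Let $b=\max_jy_j/\zeta_j$ be attained at $j$. Then $(\Omega y)_j\ge b(\Omega\zeta)_j=b$, so $(\Omega G)_{jj}\ge b^2\ge|G|_\infty/K^2$.

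For (A.3), take $G=\Sigma V\Sigma V^\top\Sigma$. Then $(\Omega G)_{jj}=\sum_kv_{jk}(\Sigma V\Sigma)_{jk}$, while $\sum_kv_{jk}^2\le C(V\Sigma V^\top)_{jj}=C(\Omega G\Omega)_{jj}\le C|G|_\infty$. ∎

**Perturbations of $\Sigma$.** Let $\alpha\to0$. Call a symmetric matrix $Z$ *$\alpha$-bounded* if $z_{jk}\le C\alpha$ everywhere and $z_{jk}\ge-C\alpha$ on $T$.

The off-diagonal entries of $\Sigma$ are at most $1-1/\|\Omega\|$. By (A.1), for small $\alpha$ we thus have $\operatorname{tr}\{\Omega'(\Sigma+Z)\}\ge c\operatorname{tr}\Omega'$ on $\mathcal M^p$. The objective is therefore coercive and strictly convex. Hence $\mathsf M(\Sigma+Z)$ exists, is unique, and is continuous in $Z$.

In this appendix and the next, we write
$$\widehat\Omega=\mathsf M(\Sigma+Z),\qquad\Delta=\Omega-\widehat\Omega,\qquad\Lambda=\widehat\Sigma-\Sigma-\Sigma\Delta\Sigma,$$
and $\delta_j$ for the $j$-th row of $\Delta$. Note that $\Delta\ge0$ off $T$.

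**Lemma A.3.** *We have $\Lambda\succeq0$. With $\ell=|\Lambda|_\infty$,*
$$(\Omega\Lambda)_{jj}\le\sum_k\delta_{jk}z_{jk},\qquad\delta_j^\top\widehat\Sigma\delta_j\le C\ell,\qquad\|\widehat\Omega\|\le C(1+\ell),\qquad\|\delta_j\|_2^2\le C\ell(1+\ell).$$

*Proof.* Put $E=\widehat\Sigma-\Sigma=\Sigma\Delta\widehat\Sigma=\widehat\Sigma\Delta\Sigma$. Then $\Lambda=\Sigma\Delta E=\Sigma\Delta\widehat\Sigma\Delta\Sigma\succeq0$ and $\Omega\Lambda=\Delta E$.

If $e_{jk}\ne z_{jk}$, then (1) gives $e_{jk}>z_{jk}$, $j\ne k$ and $\delta_{jk}=\omega_{jk}\le0$. So $\delta_{jk}e_{jk}\le\delta_{jk}z_{jk}$ in all cases, which proves the first bound.

The second bound holds because $\delta_j^\top\widehat\Sigma\delta_j=(\Omega\Lambda\Omega)_{jj}$. By Cauchy–Schwarz, $(\omega_{jj}-\widehat\omega_{jj})^2\le\widehat\omega_{jj}\,\delta_j^\top\widehat\Sigma\delta_j$, so $\widehat\omega_{jj}\le2\omega_{jj}+C\ell$. Now (A.1) gives the third bound. The fourth follows from the second and third. ∎

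**Lemma A.4.** *Let*
$$b^2=\max_j\Big\{\sum_{k:(j,k)\in T}z_{jk}^2+\sum_{k:(j,k)\notin T}(z_{jk})_+^2\Big\}.$$
*If $b\le c$, then $|\Lambda|_\infty\le Cb^2$.*

*Proof.* By (A.2) and Lemma A.3, $\ell\le K^2b\max_j\|\delta_j\|_2\le Cb\sqrt{\ell(1+\ell)}$. Hence $\ell\le Cb^2(1+\ell)$. ∎

## Appendix B. A deterministic version of Theorem 1

**Proposition B.1.** *Assume (A2). Let $p\to\infty$ and $\eta\to0$ with $\eta=p^{-o(1)}$. Let $Z$ be $\alpha$-bounded, and suppose that for a constant $c_0>0$:*

1. *Each row of $T$ has at most $\eta^6/\alpha$ elements.*
2. *Each row of $Z$ has at most $\eta^2/\alpha$ entries outside $T$ that exceed $(1+\eta)\alpha$.*
3. *There is a stochastic matrix $Q$ on $J\times J$ with $q_{jk}\le\eta^2\alpha$ and $\|Q-\mathbf 1\pi^\top\|\le p^{-c_0}$, such that $q_{jk}>0$ implies $z_{jk}\ge(1-\eta)\alpha$.*

*Then, for large $p$ and with constants that may depend on $c_0$,*
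$$|\Lambda-\alpha uu^\top|_\infty\le C\eta\alpha,\qquad\max_j\big|\|\delta_j\|_1-\mu_j\big|\le C\eta.$$

*Proof.* Condition 3 implies $1/(p\alpha)\le\eta^2$. Put $G=\Lambda/\alpha$. In Steps 1–4 we prove the conclusion under the additional hypothesis
$$|G-uu^\top|_\infty\le1/2,\tag{B.1}$$
which gives $1/2\le g_{jk}\le C$. Step 5 removes this hypothesis.

**Step 1: basic relations.** By Lemma A.3, $\|\Delta\|\le C$ and $\|\delta_j\|_2\le C\sqrt\alpha$. Hence
$$\text{every row of }\Sigma\Delta\Sigma\text{ has Euclidean norm at most }C\sqrt\alpha.\tag{B.2}$$
Since $\Delta_-$ is supported on $T$, condition 1 and Cauchy–Schwarz give $\|\Delta_-\|_\infty\le C\eta^3$. So each row of $\Sigma\Delta_-\Sigma$ has at most $C\eta^2/\alpha$ entries larger than $\eta\alpha$.

Call $(j,k)$ *regular* if $(j,k)\notin T$, $z_{jk}\le(1+\eta)\alpha$ and $(\Sigma\Delta_-\Sigma)_{jk}\le\eta\alpha$. Let $W$ equal $\Delta$ on regular pairs and zero elsewhere, and put $m=W\mathbf 1$. Then $W$ is symmetric and non-negative. Each row has at most $C\eta^2/\alpha$ pairs that are not regular, so
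$$\|\Delta-W\|_\infty\le C\eta.\tag{B.3}$$
If $w_{jk}>0$, then $\widehat\omega_{jk}<0$, and (1) gives $\alpha g_{jk}=z_{jk}-(\Sigma\Delta\Sigma)_{jk}$. Thus
$$w_{jk}>0\quad\Longrightarrow\quad g_{jk}\le1+2\eta.\tag{B.4}$$
Next,
$$\tfrac12m_j^2-C\eta m_j-C\eta^2\le\delta_j^\top G\delta_j=\alpha^{-1}\delta_j^\top(\widehat\Sigma-\Sigma-\Sigma\Delta\Sigma)\delta_j\le C.$$
Therefore $m\le C$ and $\|\Delta\|_\infty\le C$. With $y_j=\sqrt{g_{jj}}$, Lemmas A.2 and A.3 yield
$$y_j(\Omega y)_j\le(\Omega G)_{jj}\le m_j+C\eta.\tag{B.5}$$
For the pairs that are not regular, we have used (B.3) and $\delta_{jk}z_{jk}\le C\alpha|\delta_{jk}|$.

Put $\beta^2=\pi^\top G\pi$. Using $\mu\mu^\top\preceq\kappa\Omega$, then (B.5), then $u\ge\mathbf 1$, and finally $u^\top\widehat\Omega u\ge0$, we get
$$\kappa\beta^2\le\operatorname{tr}(\Omega G)\le\mathbf 1^\top W\mathbf 1+C\eta p\le u^\top\Delta u+C\eta p\le\kappa+C\eta p.$$
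So $\beta\le1+C\eta$.

Now define $h=\widehat\Sigma\pi/\alpha\ge0$. We have $\pi/\alpha\le C\eta^2$ and $\Omega h=\Delta h+\pi/\alpha$. It follows that
$$h=G\pi+O(\eta),\qquad h=\Sigma Wh+O(\eta).\tag{B.6}$$
The vector $a=G\pi/\beta$ satisfies $aa^\top\preceq G$, so $h-C\eta\le a\le y$ and $|g_{jk}-a_ja_k|^2\le(y_j^2-a_j^2)(y_k^2-a_k^2)$. Consequently
$$h\le y+C\eta,\qquad\text{and}\qquad g_{jk}=h_jh_k+O(\eta)\ \text{ if }y\le h+O(\eta)\text{ at both }j\text{ and }k.\tag{B.7}$$

**Step 2: a lower bound at most vertices.** Let $j\in J$. Row $j$ of $Q$ has Euclidean norm at most $\eta\sqrt\alpha$. From $\alpha G\ge Z-\Sigma\Delta\Sigma$ and (B.2), we obtain $\sum_kq_{jk}g_{jk}\ge1-C\eta$.

With $Q_0=Q-\mathbf 1\pi^\top$, the left side equals $(G\pi)_j+(Q_0G_{JJ})_{jj}$. Moreover,
$$\sum_{j\in J}(Q_0G_{JJ})_{jj}^2\le\max_jg_{jj}\,\|Q_0G_{JJ}^{1/2}\|_F^2\le Cp^{1-2c_0}.$$
Since $\eta=p^{-o(1)}$, there is a set $B$ such that
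$$|B|\le p^{1-c_0}\qquad\text{and}\qquad h\ge1-C\eta\ \text{ on }J\setminus B.\tag{B.8}$$

**Step 3: from a lower bound to two-sided bounds.** Let $B$ be any set satisfying (B.8). We show that there is a set $B'$ with $|B'|\le C\eta^{-2}|B|$ such that
$$h_j=u_j+O(\eta),\qquad(\Sigma m)_j=u_j+O(\eta),\qquad g_{jk}=u_ju_k+O(\eta)\qquad(j,k\notin B').\tag{B.9}$$
Below, $r$ denotes a non-negative vector with $\|r\|_1\le C|B|$, which may be enlarged from line to line. Multiplication by $\Sigma$ or $W$ preserves this property.

By (B.6) and (B.8), $\Sigma(Wh+\mathbf 1_B)\ge(1-C\eta)\Sigma\mu$ on $J$. By Lemma A.1 this holds everywhere, so
$$h\ge u-C\eta-r\ge1-C\eta-r.\tag{B.10}$$
Inserting this into (B.6) gives $h\ge\Sigma m-C\eta-r$.

By (B.7), (B.10) and $y\ge2^{-1/2}$, we also have $1/y_j\le1+C\eta+r_j$. Then (B.5) gives $\Omega y\le m+C\eta+r$. Multiplying by $\Sigma\ge0$ and collecting the bounds,
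$$\Sigma m-C\eta-r\le h\le y+C\eta\le\Sigma m+C\eta+r.$$
Let $B_1=\{j:r_j>\eta\}$, so $|B_1|\le C|B|/\eta$. Outside $B_1$, the vectors $h$, $y$ and $\Sigma m$ agree up to $O(\eta)$ and are at least $u-C\eta$. By (B.7), $g_{jk}=h_jh_k+O(\eta)$ for $j,k\notin B_1$.

It remains to bound $\Sigma m$ from above. Let $A=\{j:(\Sigma m)_j\le1+C_1\eta\}$ for a sufficiently large constant $C_1$. If $j\notin A\cup B_1$ and $k\notin B_1$, then $g_{jk}>1+2\eta$, so $w_{jk}=0$ by (B.4). By the symmetry of $W$,
$$\sum_{j\notin A}m_j\le2\sum_{j\in B_1}m_j\le C|B_1|.$$
Let $m^A$ equal $m$ on $A$ and zero elsewhere. Then $\Sigma m^A\le(1+C_1\eta)\Sigma\mu$ on $A$, and hence everywhere by Lemma A.1. The vector $\Sigma(m-m^A)$ has $\ell_1$-norm at most $C|B_1|$. We obtain $B'$ by adding to $B_1$ the indices at which this vector exceeds $\eta$. This proves (B.9).

**Step 4: the exceptional set shrinks.** For large $p$ we have $\sum_{k\in B'}\pi_k\le K|B'|/p\le1/4$. Let
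$$B''=\Big\{j\in J:\sum_{k\in B'\cap J}q_{jk}>1/2\Big\}.$$
Then $|B''|/16\le\|Q_0\|^2|B'|$, and so $|B''|\le p^{-c_0}|B|$.

Fix $j\in J\setminus B''$. Let $\nu$ be row $j$ of $Q$, restricted to $J\setminus B'$ and normalized to sum to one. Its entries are at most $2\eta^2\alpha$. For $k$ in the support of $\nu$, relations (B.2) and (B.9), with $u=1$ on $J$, give
$$(\widehat\Sigma\nu)_k=(\Sigma\nu)_k+(\Sigma\Delta\Sigma\nu)_k+\alpha(G\nu)_k\le(1+C\eta)\alpha h_k=(1+C\eta)(\widehat\Sigma\pi)_k.$$
We now apply Lemma A.1 to the *fitted* matrix $\widehat\Omega$. It shows that the inequality also holds at $j$. Since $\widehat\Sigma\ge\Sigma+Z\ge Z$,
$$(1+C\eta)\alpha h_j\ge(\widehat\Sigma\nu)_j\ge(1-\eta)\alpha.$$
Thus (B.8) holds with $B''$ in place of $B$, with a larger constant.

After at most $\lceil1/c_0\rceil$ repetitions of Steps 3 and 4, the exceptional set is empty. The number of repetitions is bounded, so the constants remain bounded. A final application of Step 3 gives $G=uu^\top+O(\eta)$ and $\Sigma m=u+O(\eta)$ everywhere. Hence $m=\mu+O(\eta)$. Together with (B.3), this is the conclusion.

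**Step 5: removing (B.1).** Define $Z^0$ by $z^0_{jk}=\alpha u_ju_k$ on $T$ and $z^0_{jk}=\alpha$ elsewhere. The matrices $Z^s=(1-s)Z^0+sZ$, $0\le s\le1$, satisfy the hypotheses of the proposition uniformly in $s$, with the same $Q$.

At $s=0$ the solution is explicit:
$$\widehat\Sigma=\Sigma+\alpha uu^\top,\qquad\widehat\Omega=\Omega-\frac{\alpha\,\mu\mu^\top}{1+\alpha\kappa}.$$
Indeed, this $\widehat\Omega$ lies in $\mathcal M^p$ and is supported on $T\cup(J\times J)$, so (1) follows from (2). Here $G=uu^\top\alpha\kappa/(1+\alpha\kappa)$, which satisfies (B.1).

The function $s\mapsto|G-uu^\top|_\infty$ is continuous. By Steps 1–4, it takes no value in $(C\eta,1/2]$. Hence (B.1) holds at $s=1$. ∎

## Appendix C. Proof of Theorem 1

Put $\Xi=S-\Sigma_*$ and $\Gamma=\Sigma-\Sigma_*$. By (1), $\Gamma\ge0$ and $\Gamma=0$ on $T$. Besides the Bernstein, Hanson–Wright and Gaussian concentration inequalities [18], we use two published results.

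- *Pisier's inequality* [12]. If $X,X'$ are independent copies of a centred Gaussian vector and $F$ is a bounded smooth matrix-valued function, then $\mathbf E\|F(X)-\mathbf EF(X)\|\le2\,\mathbf E\|DF(X)[X']\|$.
- *Gaussian matrix series* [17, Theorem 4.1.1]. For fixed $p\times p$ matrices $A_i$ and independent standard normal $g_i$, we have $\mathbf E\|\sum_ig_iA_i\|\le\sqrt{2v\log(2p)}$, where $v=\max(\|\sum_iA_iA_i^\top\|,\|\sum_iA_i^\top A_i\|)$.

**Lemma C.1.** *Assume (A1) and (A2). With high probability:*

*(a) $|\Xi|_\infty\le C\tau$.*

*(b) For $a\in\{-4,0,4\}$, each row of $\Xi$ has at most $Ct^{-a}/\tau$ entries exceeding $(1+a\varepsilon)\tau$.*

*(c) There is a stochastic matrix $Q$ on $J\times J$ with $q_{jk}\le C\tau/t^4$ and $\|Q-\mathbf 1\pi^\top\|\le p^{-c}$, such that $q_{jk}>0$ implies $\xi_{jk}-\gamma_{jk}\ge(1-5\varepsilon)\tau$.*

*Proof.* By Bernstein's inequality, (a) fails with probability at most $p^{-10}$. Let $\bar\Phi$ be the standard normal tail and $t_a=(1+a\varepsilon)t$. Since $pe^{-t^2/2}=\sqrt n$,
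$$p\,\bar\Phi(t_a+O(1/t))\asymp t^{-a}/\tau=n^{1/2+o(1)}.\tag{C.1}$$

Let $X$ be the $n\times p$ data matrix, with columns $X_k$. Fix $j$. All but at most $Kt^2$ indices $k$ satisfy $|\sigma^*_{jk}|\le t^{-2}$. For these, put
$$g_k=\frac{\langle X_j,\,X_k-\sigma^*_{jk}X_j\rangle}{\|X_j\|_2\sqrt{1-(\sigma^*_{jk})^2}}.$$
Conditioning on $X_j$ shows that $(g_k)$ is a centred Gaussian vector with unit variances and covariance $\preceq2KI$. Also
$$\sqrt n\,\xi_{jk}=\{s_{jj}(1-(\sigma^*_{jk})^2)\}^{1/2}g_k+\sigma^*_{jk}\sqrt n\,\xi_{jj}.$$
On the event (a), therefore,
$$|\sqrt n\,\xi_{jk}-g_k|\le Ct(\tau+|\sigma^*_{jk}|).\tag{C.2}$$

Let $\phi$ be smooth and non-decreasing, with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1/t,\infty)$ and $\phi'\le2t$. For a fixed level $s$ and fixed weights $c_k\in[0,1]$, put $\Psi=\sum_kc_k\phi(g_k-s)^2$. Then $\sqrt\Psi$ is a $2t$-Lipschitz function of $(g_k)$. Gaussian concentration gives
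$$|\sqrt\Psi-\sqrt{\mathbf E\Psi}|\le Ct^2\quad\text{with probability at least }1-p^{-10}.\tag{C.3}$$

*Part (b).* The right side of (C.2) is at most $C'/t$. Take $c_k=1$ and $s=t_a-(C'+1)/t$. The number of exceedances in row $j$ is then at most $Kt^2+\Psi$, and $\mathbf E\Psi\le p\bar\Phi(s)$. By (C.1), (C.3) and a union bound, (a) and (b) hold together with probability at least $1-p^{-8}$.

*Part (c).* Call $(j,k)\in J\times J$ *distant* if $|\sigma^*_{jk}|+\sigma_{jk}\le\varepsilon\tau$. Then $\gamma_{jk}\le\varepsilon\tau$. Each row and each column contains at most $2K/(\varepsilon\tau)\le pn^{-c}$ pairs that are not distant.

Put $f(x)=\phi(x-t_{-4})^2$ and $\bar f=\mathbf Ef(g)$ for standard normal $g$. By (C.1), $\bar f\asymp t^4/(p\tau)$. Define the matrix $F$ by
$$F_{jk}=\pi_k\,f(\sqrt n\,\xi_{jk})/\bar f\quad\text{on distant pairs},\qquad F_{jk}=0\quad\text{otherwise}.$$
It has the support required of $Q$, and its entries are at most $C\tau/t^4$.

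On distant pairs, the right side of (C.2) is at most $n^{-1/3}$. Since $f$ is $4t$-Lipschitz and vanishes below $t_{-4}$,
$$\mathbf Ef(g\pm n^{-1/3})=\bar f\,(1+O(tn^{-1/3})).$$
As $f$ is monotone and bounded, $\mathbf EF_{jk}=\pi_k(1+O(n^{-1/4}))$ on distant pairs. Bounding row and column sums gives $\|\mathbf EF-\mathbf 1\pi^\top\|\le n^{-c}$.

Next apply (C.3) with $s=t_{-4}\pm n^{-1/3}$, taking $c_k=\mu_k$ on distant pairs and $c_k=0$ otherwise. In this case $\mathbf E\Psi=\kappa\bar f(1+O(n^{-c}))\ge\sqrt n$. It follows that w.h.p. every row sum of $F$ is $1+O(n^{-c})$.

It remains to bound $\|F-\mathbf EF\|$. Pad $F$ with zeros to size $p\times p$. With $\circ$ denoting the entrywise product,
$$DF(X)[X']=H\circ(X^\top X'+X'^\top X)/n,$$
where $h_{jk}=\sqrt n\,\pi_kf'(\sqrt n\,\xi_{jk})/\bar f$ on distant pairs and $h_{jk}=0$ otherwise. We have $0\le h_{jk}\le C/t^2\le1$. On the event (b), each row and column of $H$ has at most $N=Ct^4/\tau$ non-zero entries.

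We treat the term $H\circ(X^\top X')/n$. The other term is the transpose of the same expression with $H^\top$. Since $\Sigma_*\preceq KI$, Jensen's inequality lets us give $X'$ independent standard normal entries, at the cost of a factor $\sqrt K$. Given $X$, the term is then a Gaussian matrix series. With $D_k=\operatorname{diag}(h_{1k},\dots,h_{pk})$, its variance parameter is
$$v=\frac1n\max\Big\{\Big\|\sum_kD_kSD_k\Big\|,\ \max_k\sum_jh_{jk}^2s_{jj}\Big\}.$$

On the event (a), principal submatrices of $S$ of order at most $N$ have norm at most $K+CN\tau\le Ct^4$. So on (a) and (b) we have $D_kSD_k\preceq Ct^4D_k^2$, and hence $v\le Ct^4N/n=n^{-1/2+o(1)}$. On the complementary event we use $v\le p\operatorname{tr}(S)/n$, which contributes at most $p^{-3}$ to $\mathbf E\sqrt v$.

The two quoted inequalities now give $\mathbf E\|F-\mathbf EF\|\le n^{-1/4+o(1)}$. Thus $\|F-\mathbf EF\|\le n^{-1/5}$ w.h.p. Normalizing the rows of $F$ yields $Q$. ∎

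**Proof of Theorem 1.** We have $\widehat\Omega_\theta=\mathsf M(\Sigma+Z)$ with
$$Z=\Xi-\Gamma-\theta\tau uu^\top,$$
and $\Lambda_\theta$ is the matrix $\Lambda$ of Appendix A. On the event of Lemma C.1, $Z$ is $\tau$-bounded, so the estimator exists. Also $z_{jk}\le\xi_{jk}-\theta\tau$.

Let $\theta<1$. Apply Proposition B.1 with $\alpha=(1-\theta)\tau$ and $\eta=5\varepsilon/(1-\theta)$. Condition 1 follows from (A3). Condition 2 follows from (b) with $a=4$, because $t^{-4}=o(\varepsilon^2)$. Condition 3 follows from (c), because $u=1$ on $J$.

Let $\theta\ge1$. By (a), and by (b) with $a=0$ and $a=4$,
$$\sum_k(\xi_{jk}-\tau)_+^2\le(4\varepsilon\tau)^2\,\frac C\tau+C\tau^2\,\frac{t^{-4}}\tau\le C\varepsilon^2\tau.$$
The entries on $T$ contribute at most $C(d+1)\tau^2\le\varepsilon^2\tau$ to $b^2$. Lemma A.4 gives $|\Lambda_\theta|_\infty\le C\varepsilon^2\tau$. ∎

Finally, suppose that $p\le n^{1/2-1/K}$ and $\theta=0$. Then $|\Xi|_\infty^2\le C\log(n)/n$ w.h.p., and Lemma A.4 gives $|\Lambda_0|_\infty\le Cp\log(n)/n=o(n^{-1/2})$. This proves the remark after Theorem 2.

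## Appendix D. Proof of Theorem 2

We now assume $d\le K$. Condition (A3) then holds for large $n$, after enlarging $K$ if necessary. Let $\operatorname{dist}$ be the distance in the graph of $\Omega$. The distance between pairs $(j,k)$ and $(l,m)$ is $\max\{\operatorname{dist}(j,l),\operatorname{dist}(k,m)\}$.

**Decay of correlations.** Write $\Omega=K(I-A)$ with $A\ge0$. Then $A\zeta=\zeta-\mathbf 1/K\le(1-K^{-2})\zeta$. The expansion $\Sigma=K^{-1}\sum_{i\ge0}A^i$ gives
$$\sum_{k:\operatorname{dist}(j,k)>r}\sigma_{jk}\le Ce^{-cr}.\tag{D.1}$$

**Local sparsity of the noise.** Let $r=\lceil\log\log n\rceil$ and $\mathcal X=\{(j,k):\xi_{jk}\ge\tau/2\}$. There is a constant $M$ such that w.h.p.
$$\text{every ball of radius }r^2\text{ contains fewer than }M\text{ elements of }\mathcal X.\tag{D.2}$$

To see this, fix $M'$ distinct unordered pairs. The average of the corresponding entries of $\Xi$ has the form $\operatorname{tr}(A'\Xi)$ with $\|A'\|_F^2\le1/M'$. By the Hanson–Wright inequality, it exceeds $\tau/2$ with probability at most $2e^{-cM't^2}$. This is at most $p^{-3}$ for a large constant $M'$. There are $p^2$ balls, each with $n^{o(1)}$ elements. A union bound proves (D.2) with $M=2M'$.

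**Stability of the quadratic problem.** For symmetric $Y$, let $\Delta(Y)$ minimize $\frac12\operatorname{tr}(\Delta\Sigma\Delta\Sigma)-\operatorname{tr}(Y\Delta)$ over symmetric $\Delta$ with $\delta_{jk}\ge\omega_{jk}$ for $j\ne k$. It is characterized by
$$\Sigma\Delta\Sigma\ge Y,\quad\text{with equality on the diagonal and wherever }\delta_{jk}>\omega_{jk}.\tag{D.3}$$
In this notation, $\widetilde\Omega[A]=\Omega-\Delta(\Xi-\Gamma-A)$.

**Lemma D.1.** *Assume (D.2). Let $Y$ and $Y'$ be $\tau$-bounded, and at most $-\tau/4$ outside $\mathcal X$. Then, for large $n$,*
$$|\Delta(Y)|_\infty\le C\tau,\qquad|\Delta(Y)-\Delta(Y')|_\infty\le C|Y-Y'|_\infty.$$

*Proof.* Write $\Delta=\Delta(Y)$. By (D.3), $\delta_{jk}(\Sigma\Delta\Sigma)_{jk}\le\delta_{jk}y_{jk}$ for all $j,k$. Since $\Sigma\Delta_+\Sigma\ge\Delta_+$, we also have
$$\delta_{jk}>0\quad\Longrightarrow\quad\delta_{jk}\le y_{jk}+(\Sigma\Delta_-\Sigma)_{jk}.\tag{D.4}$$
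In particular, $|\Delta|_\infty\le C\tau+K^2|\Delta_-|_\infty$.

*The first bound.* Let $V$ equal $\Delta$ on the pairs with $\operatorname{dist}(j,k)\le r$, and zero elsewhere. As $\Delta_-$ is supported on $T$, we have $\Delta-V\ge0$.

If $v_{jk}>0$, then $v_{jk}(\Sigma V\Sigma)_{jk}\le v_{jk}y_{jk}$. This is negative outside $\mathcal X$ and at most $C\tau v_{jk}$ on $\mathcal X$.

If $v_{jk}<0$, then $(j,k)\in T$. By (D.1), $(\Sigma(\Delta-V)\Sigma)_{jk}\le Ce^{-cr}|\Delta|_\infty$, so
$$v_{jk}(\Sigma V\Sigma)_{jk}\le C|v_{jk}|\,(\tau+e^{-cr}|\Delta|_\infty).$$

By (D.2), each row of $V$ has a bounded number of non-zero entries in $T\cup\mathcal X$. Hence (A.3) gives
$$|\Delta_-|_\infty\le|V|_\infty\le C(\tau+e^{-cr}|\Delta|_\infty).$$
Since $r\to\infty$, we conclude that $|\Delta|_\infty\le C\tau$.

*The support.* If $\delta_{jk}>0$ and $(j,k)\notin\mathcal X$, then (D.4) gives $(\Sigma\Delta_-\Sigma)_{jk}\ge\tau/4$. By the first bound and (D.1), this forces $\operatorname{dist}(j,k)\le r_0$ for a constant $r_0\ge1$. So $\Delta(Y)$ and $\Delta(Y')$ are supported on $\mathcal X\cup\mathcal B$, where $\mathcal B=\{(j,k):\operatorname{dist}(j,k)\le r_0\}$.

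Link two elements of $\mathcal X\cup\mathcal B$ if their distance is at most $r$. We claim that each connected component $\mathcal C$ has a bounded number of elements in each row.

A connected subset of $\mathcal X$ with $M$ elements would lie in a ball of radius $Mr\le r^2$, contradicting (D.2). This proves the claim if $\mathcal C$ misses $\mathcal B$. Otherwise, every $(j,k)\in\mathcal C$ is joined to $\mathcal B$ by at most $M$ links, so $\operatorname{dist}(j,k)\le r_0+2Mr\le r^2$. Row $j$ of $\mathcal C$ then lies in the ball of radius $r^2$ about $(j,j)$. It contains fewer than $M$ elements of $\mathcal X$ and at most $(K+1)^{r_0}$ elements of $\mathcal B$.

*The second bound.* Now put $V=\Delta(Y)-\Delta(Y')$. By (D.3), $v_{jk}(\Sigma V\Sigma)_{jk}\le v_{jk}(y_{jk}-y'_{jk})$ for all $j,k$. Let $V^{\mathcal C}$ be the restriction of $V$ to a component $\mathcal C$. The rest of the support is at distance more than $r$ from $\mathcal C$. By (D.1), for $(j,k)\in\mathcal C$,
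$$v_{jk}(\Sigma V^{\mathcal C}\Sigma)_{jk}\le|v_{jk}|\,\big(|Y-Y'|_\infty+Ce^{-cr}|V|_\infty\big).$$
The claim and (A.3) give $|V^{\mathcal C}|_\infty\le C(|Y-Y'|_\infty+e^{-cr}|V|_\infty)$. Take the maximum over $\mathcal C$ and absorb the last term. ∎

**Proof of Theorem 2.** Put
$$Y=\Xi-\Gamma-\theta\tau uu^\top-\Lambda_\theta,\qquad Y'=\Xi-\Gamma-\max(\theta,1)\,\tau uu^\top.$$
By Theorem 1, $|Y-Y'|_\infty\le C\varepsilon\tau$ w.h.p., and both matrices satisfy the hypotheses of Lemma D.1. By (4), $\widehat\Omega_\theta=\Omega-\Delta(Y)$. The lemma now gives the first assertion. Applying it to $\theta$ and to $0$ gives the bound for $\theta\le1$.

For $\theta>1$, the equalities on the diagonal in (D.3) give
$$[\Sigma(\widehat\Omega_\theta-\widehat\Omega_0)\Sigma]_{jj}=(\theta-1)\tau u_j^2+O(\varepsilon\tau).$$
The left side is at most $K^2|\widehat\Omega_\theta-\widehat\Omega_0|_\infty$. ∎

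## Appendix E. Proofs for Section 3

**Corollary 1.** Part 1 is the second conclusion of Proposition B.1 for $\theta=0$. For part 2, write $\widehat\Sigma=\Sigma+\Sigma\Delta\Sigma+\Lambda_0$. The first two terms have norm at most $C\le\varepsilon\tau p$, and Theorem 1 applies to the third. The left side in part 3 equals $\operatorname{tr}(\Omega\Lambda_0)=\tau u^\top\Omega u+O(\varepsilon\tau p)$. ∎

**Corollary 2.** The upper bound is the first bound of Lemma D.1. If $|\omega_{jk}|>C_0\tau$, then $\widehat\omega_{jk}\ne0$ and $\gamma_{jk}=0$. By (1) and Theorem 1,
$$[\Sigma(\widehat\Omega-\Omega)\Sigma]_{jk}=\tau u_ju_k-\xi_{jk}+O(\varepsilon\tau).$$
The central limit theorem for $\xi_{jk}$ gives the limit law. The case $j=k=1$ gives the lower bound. ∎

**Examples (1)–(3).** In these examples $\Omega\mathbf 1\ge0$, so $u=\mathbf 1$ and $\kappa=\mathbf 1^\top\Omega\mathbf 1$. This gives (3).

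If $\Sigma$ is block diagonal, the quadratic problem separates over pairs of blocks. For $\Sigma=I$ it separates over entries, and Theorem 2 gives (1).

In (2), the solution on the leading $2\times2$ block is w.h.p. the unconstrained one, namely $\Omega-\Omega(\Xi-\tau\mathbf 1\mathbf 1^\top)\Omega$. Here $(\Omega\mathbf 1)_1=(\Omega\mathbf 1)_2=1/(1+\rho)$. The variable $\sqrt n\,(\Omega\Xi\Omega)_{12}$ is asymptotically normal with variance $\omega_{11}\omega_{22}+\omega_{12}^2=(1+\rho^2)/(1-\rho^2)^2$. ∎

**Example (4).** Let $\sigma=(1,d^{-1/2},\dots,d^{-1/2})^\top$. One star has covariance
$$\Sigma_1=\sigma\sigma^\top+(1-1/d)\operatorname{diag}(0,1,\dots,1).$$
Thus $\|\Sigma_1\|\le3$. The diagonal entries of its inverse are at most $5/2$, so (A.1) gives the lower eigenvalue bound.

Conditions (2) hold with $\mu=0$ at the hub and $\mu=1/(2-1/d)$ at the leaves. This gives the stated potential, which we call $u^{(1)}$. It satisfies $u^{(1)}\ge(\sqrt d/2)\,\sigma$.

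In the joined model, the two stars form a block of fixed size. On this block, $\Xi=o_P(\tau)$, the covariance differs by $O(\tau)$ from that of two independent stars, and $u$ converges to $u^{(1)}$ on each star.

Let $-\tau V$ be the block of $\widetilde\Omega[\tau uu^\top]$ between the two stars. Then $V\ge0$, and $V$ is bounded by Lemma D.1. Multiplying the equalities in (D.3) by $v_{jk}$ and summing gives
$$\operatorname{tr}(V^\top\Sigma_1V\Sigma_1)=\sum_{j,k}v_{jk}\Big(\frac d4\sigma_j\sigma_k-u^{(1)}_ju^{(1)}_k\Big)+o_P(1)\le o_P(1).$$
Hence $V=o_P(1)$, and Theorem 2 gives $\widehat\omega_{ab}=o_P(\tau)$. ∎
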